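# Reconstructing Arbitrary Preferences with Few Queries per User

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $n$ users with unknown answers to $m$ queries, and a system that wants to learn these answers while asking each user very little. The existing worst-case algorithms help a user only if many others have nearly the same answers. We remove this requirement. On an arbitrary real matrix of answers, our algorithm asks each user $O(\lceil m/n\rceil k\log n/\varepsilon)$ queries. With high probability it predicts every user as well, up to a factor $1+\varepsilon$, as the best linear combination of the complete vectors of $k$ random users typically would. Consequently, $O(\lceil m/n\rceil r\log n)$ queries per user suffice to compete with all linear models of rank $r$ at once: for every subspace of dimension $r$, 99% of the users are reconstructed, on all coordinates, with error at most $1.01$ times their own distance from that subspace. No incoherence, spectral gap or noise model is assumed. We prove that the first bound is optimal when $m=O(n)$ or $\varepsilon$ is constant. We also show that on every Gaussian population, a logarithmic overhead lets the algorithm match, for almost all users, any algorithm tailored to that population.

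**Keywords** recommendation systems · collaborative filtering · randomized algorithms · matrix completion · low-rank approximation

## 1 Introduction

A social network that introduces users to compatible peers, or recommends products to them, must first learn what they like. It can ask, but nobody will answer more than a few questions. Most of what it learns about one user must therefore come from the answers of the others.

There are two standard explanations of why this is possible. In the first, users come in *types*: many users have the same preferences, or nearly so, and can share the work of revealing them. This view leads to interactive algorithms that give each user a guarantee regardless of the rest of the population [1, 2, 22]. In the second, preferences follow a *linear model*: each user is roughly a mixture of a few basic tastes [3]. This is far more expressive, but the algorithms usually need assumptions on the matrix, such as incoherence, which says that no small set of queries matters much.

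Both views miss simple cases. Suppose that the queries are divided into $r$ unknown topics, and that each user likes a random subset of the topics. There are $2^r$ equally likely types, so the bounds based on types are exponential in $r$. The matrix has rank at most $r$, but if some topics contain only a few queries, it is far from incoherent.

In this paper we obtain the guarantees of the first approach for the models of the second. We use the query model of Nisgav and Patt-Shamir [22]. Each of $n$ users has a hidden vector of $m$ answers. The algorithm chooses adaptively whom to ask what, and its cost is the largest number of queries put to one user. We allow real answers and assume nothing about them.

We measure quality against an imaginary system with two privileges. It recruits a panel of about $k$ random users who answer *all* queries, and for each user it is told the linear combination of panel members that best approximates her. Our main result is that neither privilege is needed. For $m=O(n)$, asking everybody $O(k\log n/\varepsilon)$ queries gives every user an error within a factor $1+\varepsilon$ of her median error in the imaginary system (Theorem 1). It follows that one execution competes with all linear models of a given rank, including models that describe only part of the population (Theorem 2). The estimated vectors can then be used to find similar users (Corollary 1).

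We complement the algorithm with two lower bounds. For $m=O(n)$, its cost is optimal in all of $k$, $n$ and $\varepsilon$ (Theorem 3). Moreover, on Gaussian populations with any covariance, no algorithm is substantially better than a random panel whose total number of answers is a constant factor larger (Theorem 4).

*Related Work.* Competitive recommendation was introduced by Drineas et al. [11]. Awerbuch et al. [2] reconstruct any vector shared by $\alpha n$ users with $O(\lceil m/n\rceil\log n/\alpha)$ queries per user. Nisgav and Patt-Shamir [22] show that merely separating such types can be cheaper by a logarithmic factor when they are far apart. We do not improve their bound for that task. Alon et al. [1] handle approximate types with $O(\log^{3.5}n/\alpha^2)$ queries for $m=O(n)$. Later papers improve the cost, or allow non-binary grades or dishonest users [4, 13, 23]. All these guarantees require the user to have many close neighbors.

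In adaptive matrix completion, the algorithms of Krishnamurthy and Singh [19] and of Balcan and Zhang [5] read some vectors in full and assume incoherence on one side. For matrices of high rank, [19] obtains additive error under a flatness assumption, and remarks that relative error seems out of reach with so few observations. Subspace learning with a budget per vector has been studied with additive error [14] and under generative assumptions [18].

The closest result without incoherence is that of Kelner et al. [17]. From about $rn^{o(1)}$ random entries per row of a noisy $n\times n$ matrix of rank $r$, they recover a submatrix with 99% of the rows and 99% of the columns, with total error bounded by the total noise. In our setting, the lost columns might include every query that distinguishes the users. By using adaptivity we keep all columns, and we compare each row with its own distance from the model. To our knowledge, no such guarantee was known for an algorithm that reads little of every row.

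Several of our ingredients are known. Recursive halving of the query set comes from [2], and merging summaries along a tree is standard for coresets [15]. We use the active regression theorem of Chen and Price [7]. If the panel could be read in full, that theorem would already solve the problem for each user with constant probability, so the difficulty lies in the limit on *every* user. That uniform samples cover many rows was shown in [6, 8]; Lemma 6 is a row-by-row variant of this fact.

*Organization.* Section 2 defines the problem and states the results. Section 3 gives the algorithms and their analysis. Section 4 contains the lower bounds.

## 2 Formal Statements of the Problem and Results

There are $n\ge2$ *users* and $m$ *queries*, and we write $Z=\lceil m/n\rceil$. User $u$ has a *preference vector* $a_u\in\mathbb R^m$. Asking her query $j$ reveals $a_u(j)$. An algorithm may toss coins and choose its queries adaptively, and it outputs an estimate $x_u\in\mathbb R^m$ for each user. Its *query complexity* is the maximum, over users, inputs and coin tosses, of the number of queries one user answers.

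Norms and distances are Euclidean. For binary vectors, the squared distance is the Hamming distance. For a set $R$ of users, $\mathrm{span}(R)$ is the linear span of their vectors.

**Definition 1** For $1\le k\le n$, a *$k$-panel* is a random set $R$ that contains each user independently with probability $k/n$. The *panel error* of user $u$ is
$$\rho_k(u)=\min\bigl\{\rho\ge 0:\ \Pr[\mathrm{dist}(a_u,\mathrm{span}(R))\le\rho]\ge 1/2\bigr\}.$$

Our main result is as follows.

**Theorem 1** *Let $1\le k\le n$ and $0<\varepsilon\le1$. Algorithm `Rec_All` of Section 3 has query complexity $O(Zk\log n/\varepsilon)$. On every input, with probability at least $1-1/n$,*
$$\|a_u-x_u\|\le(1+\varepsilon)\rho_k(u)\quad\text{for all users }u.\tag{1}$$
*Users with equal vectors always receive equal estimates.*

Types are the special case in which one panel member suffices. If $\alpha n$ users share the vector $a_u$, then $\rho_{1/\alpha}(u)=0$, and we recover the bound of [2]. If the answers are binary and $\alpha n$ users are within Hamming distance $D$ of $u$, then $\rho_{1/\alpha}(u)^2\le D$. Rounding $x_u$ then gives $O(D)$ wrong answers after $O(Z\log n/\alpha)$ queries.

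The full strength of the benchmark appears in the next theorem.

**Theorem 2** *Let $r\ge1$ and $0<\alpha,\varepsilon\le1$. There is an algorithm with query complexity $O\bigl(Zr\log n/(\alpha\varepsilon^2)\bigr)$ such that, on every input, the following holds with probability at least $1-1/n$. For every subspace $L\subseteq\mathbb R^m$ of dimension at most $r$, all but at most $\alpha n$ users satisfy*
$$\|a_u-x_u\|\le(1+\varepsilon)\,\mathrm{dist}(a_u,L).$$

For example, let $A$ be the matrix of answers and $A_r$ its best approximation of rank $r$. Outside $\alpha n$ rows, the output has Frobenius error at most $(1+\varepsilon)\|A-A_r\|_F$. Some rows must be excused, as a matrix with a single nonzero entry shows. Since the theorem holds for all $L$ at once, it also serves 99% of any community of $100\alpha n$ users that has a linear model of its own.

For the problem of finding similar users we get the following.

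**Corollary 1** *Let the answers be binary. After $O(Zk\log n)$ queries per user, with probability at least $1-1/n$, the following holds for all $d>0$ and all users $u,u'$ with panel errors at most $\sqrt d/10$. The test $\|x_u-x_{u'}\|\le1.5\sqrt d$ accepts if they disagree on at most $d$ queries, and rejects if they disagree on at least $4d$. Their estimates are equal if they never disagree, and different if they disagree on more than $d$ queries.*

*Proof* Apply Theorem 1 with $\varepsilon=1$. Then $\|x_u-x_{u'}\|$ is within $0.4\sqrt d$ of $\|a_u-a_{u'}\|$. □

In the terminology of [22], the estimates form a $d/m$-separating partition of these users, none of whom needs to have a popular type.

We prove two lower bounds. The first shows that Theorem 1 is tight when $m=O(n)$, and also when $\varepsilon$ is a small constant.

**Theorem 3** *Let $n\ge8$, $4\le k\le n$ and $0<\varepsilon\le1/8$. Any algorithm that satisfies (1) with probability at least $1-1/n$ on every binary input has query complexity $\Omega\bigl(\min\{m,\,(Z+1/\varepsilon)k\log n\}\bigr)$.*

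The second applies to each population separately, and its statement does not involve our benchmark.

**Theorem 4** *For each $0<\varepsilon\le1$ there is a constant $c_\varepsilon$ with the following property. Let $m\ge c_\varepsilon$, and let the columns of $A$ be independent centered Gaussian vectors with an arbitrary common covariance $\Sigma$. Let $x'_u$ be the estimates of any algorithm that knows $\Sigma$ and collects at most $qm$ answers in total, where $q\ge1$. Then `Rec_All`, with parameters that do not depend on $\Sigma$, has query complexity at most $c_\varepsilon Zq\log n$, and the expected number of users with*
$$\|a_u-x_u\|>(1+\varepsilon)\|a_u-x'_u\|$$
*is at most $\varepsilon n+1$.*

In particular, if $m\ge n$ and the competitor has query complexity $T\ge m/n$, then ours is $O_\varepsilon(T\log n)$.

## 3 Algorithms

The solution has two stages. In the first, Algorithm `Span_Tree`, the users jointly build a list of subspaces that will stand in for panels. In the second, Algorithm `Fit_User`, each user is fitted to this list. Both rely on a routine for estimating projections, which we describe first.

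Throughout this section, let
$$\Lambda=\lceil4\ln n\rceil,\qquad t=\lceil C_0\Lambda/\varepsilon\rceil,\qquad\gamma=\Lambda/t\le\varepsilon/C_0,$$
where $C_0$ is a sufficiently large constant. The letter $C$ denotes absolute constants that may change from line to line. Neither they nor the constants hidden in error and probability bounds depend on $C_0$.

### 3.1 Routine `Sketch`

We need estimates that are linear in the data and unbiased. The basic one is importance sampling. Let $H$ be a positive semidefinite matrix. Routine `Sample`$(H,\ell)$ draws $\ell$ independent coordinates $j_1,\dots,j_\ell$, with probabilities $\pi_j=H_{jj}/\mathrm{tr}\,H$, and returns the linear map
$$Mz=\frac1\ell\sum_{i=1}^{\ell}\frac{z(j_i)}{\pi_{j_i}}\,H^{1/2}e_{j_i}.$$
If $H=0$, it returns the zero map.

**Lemma 1** *For every $z$, we have $E[Mz]=H^{1/2}z$ and $E\|Mz-H^{1/2}z\|^2\le\mathrm{tr}(H)\|z\|^2/\ell$.*

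*Proof* Since $\|H^{1/2}e_j\|^2=H_{jj}$, coordinates with $\pi_j=0$ contribute nothing to $H^{1/2}z$. One draw therefore has mean $H^{1/2}z$, and its second moment is $\sum_{j:\pi_j>0}z(j)^2H_{jj}/\pi_j\le\mathrm{tr}(H)\|z\|^2$. Averaging divides the variance by $\ell$. □

This error scales with $\|z\|$, which is too large for our purposes. To correct it we use the following result (see also [10]).

**Fact 1** (Chen and Price [7, Theorem 1.1]) *Given a subspace $W$, an efficient randomized algorithm chooses weights on $O(\dim W)$ coordinates such that, for every vector $z$, the weighted least-squares fit $Qz\in W$ satisfies $E\|z-Qz\|^2\le2\,\mathrm{dist}(z,W)^2$.*

The map $Q$ is linear, and is chosen without looking at $z$. Let $P$ be the orthogonal projection onto $W$. Routine `Sketch`$(W)$ draws $Q$, independently draws $M=$ `Sample`$(P,2\dim W)$, and returns the map
$$Sz=Qz+M(z-Qz).$$
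If $W=\{0\}$, it returns $S=0$.

**Lemma 2** *The map $S$ is linear, takes values in $W$, and reads $O(\dim W)$ coordinates. For every $z$, we have $E[Sz]=Pz$ and $E\|Sz-Pz\|^2\le\mathrm{dist}(z,W)^2$.*

*Proof* The first sentence is immediate. Given $Q$, Lemma 1 shows that $Sz$ has mean $Qz+P(z-Qz)=Pz$ and variance at most $\|z-Qz\|^2/2$. Now apply Fact 1. □

Unbiased regression estimates were obtained earlier by volume sampling [9].

### 3.2 Algorithm `Span_Tree`

Assume that $n\ge5kt$. Let $h\ge0$ be the largest integer such that $\nu=2^{h+1}-1$ satisfies $5kt\nu\le n$, and let $N=t\nu$. Then
$$5k\le n/N<15k\qquad\text{and}\qquad h+1\le\Lambda.$$
Divide the queries as evenly as possible among the leaves of a complete binary tree of height $h$. The tree has $\nu$ nodes, and each leaf gets $O(Zkt)$ queries, possibly none. We use $J$ both for a node and for the set of queries below it. We write $z^J\in\mathbb R^J$ for the restriction of a vector $z$ to $J$.

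The algorithm computes a subspace $U_J\subseteq\mathbb R^J$ of dimension $O(kt)$ for every node. Joining the subspaces of two children doubles the dimension. To reduce it again, we project $O(kt)$ random users onto the joined subspace and keep only the span of their projections. Projections are cheap to estimate, and each user serves at just one node. The pseudocode appears in Algorithm 1.

---

**Algorithm 1** `Span_Tree`$(k,\varepsilon)$

1. Assign each user to one of $N$ *teams*, uniformly and independently.
2. Place each team at one of the $\nu$ nodes, uniformly and independently.
3. If some node has fewer than $0.9t$ teams, more than $1.1t$ teams, or more than $34kt$ users, **abort**.
4. **for all** nodes $J$, in a fixed order with children before parents, **do**
   - If $J$ is a leaf, let $W_J=\mathbb R^J$. If it has children $J',J''$, let $W_J=U_{J'}\oplus U_{J''}$.
   - For each team $i$ at $J$, independently draw $S_i=$ `Sketch`$(W_J)$. Ask the members of the team the queries that $S_i$ reads, and let $V_i=\mathrm{span}\{S_ia_u^J: u\text{ in team }i\}$.
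   - Let $U_J$ be the sum of the subspaces $V_i$ of the teams at $J$.
5. **return** the subspaces $V_i$ of the teams at the root.

---

The danger is that errors compound over the $h$ levels. An analysis that follows $a_u$ itself up the tree loses about $\rho_k(u)^2$ at every level. We follow a different vector instead: the *average* $y$ of the approximations to $a_u$ that the teams could offer. The teams at one node give about $t$ unbiased estimates of $y^J$, so a level loses only about a $1/t$ fraction of their variance. All members of a team use the same linear sketch, so cancellations among them are preserved, however large their vectors are.

The following definition describes what survives at the root.

**Definition 2** Let $0<\theta\le1$. Subspaces $V_1,\dots,V_s$ *$\theta$-capture* a vector $a$ *with radius* $\xi$ if there are a set $F$ of at least $0.7s$ indices and vectors $q_i\in V_i$ for $i\in F$, with mean $\bar q$, such that
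$$\|a-\bar q\|^2+\frac{\theta}{|F|}\sum_{i\in F}\|q_i-\bar q\|^2\le\xi^2.$$

**Theorem 5** *Algorithm `Span_Tree` has query complexity $O(Zkt)$. There is an absolute constant $\theta\in(0,1]$ such that for each user $u$, with probability $1-O(n^{-3})$, the algorithm returns subspaces that $\theta$-capture $a_u$ with radius $\sqrt{1+\varepsilon}\,\rho_k(u)$.*

The proof uses two standard inequalities. The first is a Chernoff bound. The second is Talagrand's inequality [20, Theorem 4], applied to linear functionals.

**Fact 2** *Let $Y_1,Y_2,\dots$ be finitely many independent random variables, and let $\lambda>0$. Each of the following bounds holds with probability at least $1-e^{-\lambda}$.*

*(a) If $0\le Y_i\le B$ and $\sum_i EY_i\le\mu$, then $\sum_i Y_i\le2\mu+B\lambda$.*

*(b) Suppose the $Y_i$ are vectors with $\|Y_i\|\le B$ and $\sum_i E\|Y_i\|^2\le\mu$, and that $\sum_i E\langle w,Y_i\rangle^2\le\mu'$ for all unit vectors $w$. Then*
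$$\Bigl\|\sum_i(Y_i-EY_i)\Bigr\|\le C\bigl(\sqrt\mu+\sqrt{\lambda\mu'}+B\lambda\bigr).$$

In (b) one may always take $\mu'=\mu$.

Fix a user $u$, and write $a=a_u$ and $\rho=\rho_k(u)$. We expose the teams, then their placement, and then the sketches. Call a team *good* if $a$ is within distance $\rho$ of the span of its members' complete vectors. Let $G$ be the set of good teams.

**Lemma 3** *With probability at least $1-e^{-\Lambda}$, we have $|G|\ge15N/16$.*

*Proof* A given team contains each user independently with probability $1/N\ge5k/n$. It can thus be coupled to contain five independent $k$-panels, so it is good with probability at least $31/32$.

The indicators of membership of users in teams are negatively associated, as in any balls-and-bins experiment. The indicators of goodness are nondecreasing functions of disjoint sets of these variables. Hence they too are negatively associated, and Hoeffding's bound applies to their sum [12]. The failure probability is at most $e^{-2N/32^2}$, and $N\ge C_0\Lambda$. □

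Fix teams for which this bound holds. For $i\in G$, let $p_i$ be the projection of $a$ onto the span of the complete vectors of team $i$. Define
$$y=\frac1{|G|}\sum_{i\in G}p_i,\qquad\delta_i=p_i-y,\qquad\sigma^2=\frac1{|G|}\sum_{i\in G}\|\delta_i\|^2,\qquad\omega^2=\sigma^2+\gamma\rho^2.$$
Since $\|a-p_i\|\le\rho$ for all $i\in G$,
$$\|a-y\|^2+\sigma^2\le\rho^2\qquad\text{and}\qquad\|\delta_i\|\le2\rho.\tag{2}$$
Let $G_J$ be the set of good teams placed at node $J$. We measure its bias and spread by
$$\beta_J=\frac1t\Bigl\|\sum_{i\in G_J}\delta_i^J\Bigr\|,\qquad v_J=\frac1t\sum_{i\in G_J}\|\delta_i^J\|^2.$$

**Lemma 4** *With probability $1-O(n^{-3})$ over the placement, all of the following hold.*

*(i) Every node has $|G_J|\ge0.9t$.*

*(ii) The sum of $v_J$ over any one level of the tree is at most $4\omega^2$.*

*(iii) The sum of $\beta_J^2$ over all nodes is at most $C\gamma\omega^2$.*

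*Proof* The variable $|G_J|$ is binomial with mean at least $15t/16$. It is below $0.9t$ with probability $e^{-\Omega(t)}\le e^{-\Lambda}$.

For (ii), let $J(i)$ be the node of team $i\in G$. Let $Y_i=\|\delta_i^{J(i)}\|^2$ if $J(i)$ is on the given level, and $Y_i=0$ otherwise. The nodes of a level partition the queries, so $EY_i=\|\delta_i\|^2/\nu$ and $\sum_i EY_i\le t\sigma^2$. By (2) and Fact 2(a), with probability at least $1-e^{-\Lambda}$,
$$\sum_i Y_i\le2t\sigma^2+4\rho^2\Lambda\le4t\omega^2.$$

For (iii), form the orthogonal direct sum of the spaces $\mathbb R^J$ over all nodes. Let $Y_i$ now be the vector that equals $\delta_i^{J(i)}$ in block $J(i)$ and is zero elsewhere. Then $\|\sum_i Y_i\|^2=t^2\sum_J\beta_J^2$. Since $\sum_i\delta_i=0$, we have $\sum_i EY_i=0$. Summing over the levels gives $\sum_i E\|Y_i\|^2\le(h+1)t\sigma^2\le\Lambda t\sigma^2$. For a unit vector $w$ with blocks $w_J$,
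$$\sum_i E\langle w,Y_i\rangle^2\le\frac1\nu\sum_i\sum_J\|w_J\|^2\|\delta_i\|^2\le t\sigma^2.$$
By Fact 2(b), with probability at least $1-e^{-\Lambda}$ we have $\|\sum_i Y_i\|\le C(\sigma\sqrt{\Lambda t}+\rho\Lambda)$. Thus $\sum_J\beta_J^2\le C(\gamma\sigma^2+\gamma^2\rho^2)=C\gamma\omega^2$.

We have excluded $O(n)$ events, each of probability at most $e^{-\Lambda}\le n^{-4}$. □

Now fix a placement that satisfies (i)–(iii) and does not cause an abort. Let $f_J=\mathrm{dist}(y^J,W_J)$. The next lemma analyzes one node. The errors of the sketches may have heavy tails, but the analysis is free to ignore a few teams, and the algorithm need not know which.

**Lemma 5** *Condition on the execution before node $J$ is processed, and let $1\le\lambda\le\Lambda$. With probability at least $1-3e^{-\lambda}$, there are a set $F\subseteq G_J$ with $|F|\ge0.8t$ and vectors $q_i\in V_i$ for $i\in F$, with mean $\bar q$, such that*
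$$\|\bar q-y^J\|^2\le f_J^2+C\beta_J^2+\frac{C\lambda}{t}(f_J^2+v_J),\tag{3}$$
$$\frac1{|F|}\sum_{i\in F}\|q_i-y^J\|^2\le C(f_J^2+v_J).\tag{4}$$

*Proof* Let $P$ be the projection onto $W_J$. For $i\in G_J$, let $q_i=S_ip_i^J$ and $\zeta_i=q_i-Pp_i^J$. By linearity of $S_i$, we have $q_i\in V_i$. Moreover,
$$q_i-y^J=(Py^J-y^J)+(P\delta_i^J+\zeta_i).\tag{5}$$
The first term has norm $f_J$ and is orthogonal to $W_J$. The second lies in $W_J$.

By Lemma 2, the $\zeta_i$ are independent with mean zero, and
$$\sum_{i\in G_J}E\|\zeta_i\|^2\le\sum_{i\in G_J}\bigl(2f_J^2+2\|\delta_i^J\|^2\bigr)\le\mu,\qquad\text{where }\mu=3t(f_J^2+v_J).$$
If $\mu=0$, then all $q_i$ equal $y^J$ almost surely, and we take $F=G_J$. Otherwise let $\tau=\sqrt{\mu/\lambda}$ and $F=\{i\in G_J:\|\zeta_i\|\le\tau\}$. Let $\zeta_i'=\zeta_i$ for $i\in F$, and $\zeta_i'=0$ for $i\in G_J\setminus F$. Each of the following three bounds holds with probability at least $1-e^{-\lambda}$.

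- By Markov's inequality, $E|G_J\setminus F|\le\mu/\tau^2=\lambda$. Fact 2(a) gives $|G_J\setminus F|\le3\lambda$.
- Since $E\zeta_i=0$, we have $\|E\zeta_i'\|\le E\|\zeta_i\|^2/\tau$, and these terms sum to at most $\sqrt{\lambda\mu}$. Fact 2(b), applied to the $\zeta'_i$, gives $\|\sum_{i\in F}\zeta_i\|\le C\sqrt{\lambda\mu}$.
- Fact 2(a), applied to the $\|\zeta'_i\|^2$, gives $\sum_{i\in F}\|\zeta_i\|^2\le2\mu+\tau^2\lambda=3\mu$.

Suppose all three hold. Then $|F|\ge0.9t-3\Lambda\ge0.8t$. By Cauchy–Schwarz on the omitted teams,
$$\Bigl\|\sum_{i\in F}\delta_i^J\Bigr\|\le t\beta_J+\sqrt{3\lambda tv_J}.$$
Averaging (5) over $F$ and applying Pythagoras' theorem, we get
$$\|\bar q-y^J\|^2\le f_J^2+\frac{\bigl(t\beta_J+\sqrt{3\lambda tv_J}+C\sqrt{\lambda\mu}\bigr)^2}{(0.8t)^2},$$
which implies (3). Also, by (5), the left side of (4) is at most $f_J^2+2(tv_J+3\mu)/(0.8t)$. □

The coefficient of $f_J^2$ in (3) is $1+O(\lambda/t)$. This is what allows the bound to be iterated.

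*Proof of Theorem 5* Unless the algorithm aborts, $\dim W_J\le68kt$ at internal nodes and $\dim W_J=O(Zkt)$ at leaves. Each user belongs to one team, so Lemma 2 gives the query complexity.

The number of teams at a node is binomial with mean $t$. It lies in $[0.9t,1.1t]$ except with probability $2e^{-\Lambda}$. Given such a placement, the number of users at the node is binomial with mean less than $16.5kt$. By Fact 2(a), it exceeds $34kt$ with probability at most $e^{-\Lambda}$. So the algorithm aborts with probability $O(n^{-3})$, and by Lemmas 3 and 4 we may fix teams and a placement as above.

Let $X_J$ be the least integer $\lambda\in[1,\Lambda]$ for which the conclusion of Lemma 5 holds at $J$, or $\Lambda+1$ if there is none. Conditioned on the past, $\Pr[X_J>\lambda]\le3e^{-\lambda}$ for every integer $\lambda\ge0$. Hence, still conditionally,
$$E\,e^{X_J/2}\le\sum_{\lambda\ge1}3e^{1-\lambda/2}\le e^3.$$
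By Jensen's inequality, $E\,e^{cX_J/2}\le e^{3c}$ for $c\in[0,1]$. Multiplying these conditional bounds and applying Markov's inequality, we obtain, for any fixed weights $c_J\in[0,1]$,
$$\Pr\Bigl[\sum_J c_JX_J>6\sum_J c_J+2\Lambda\Bigr]\le e^{-\Lambda}.$$
Apply this to the indicator of each path from a leaf to the root. If $\omega>0$, apply it also to $c_J=v_J/(4\omega^2)$; if $\omega=0$, all $v_J$ vanish. In each case the weights lie in $[0,1]$ and sum to at most $h+1\le\Lambda$, by Lemma 4(ii). Thus, with probability $1-O(n^{-3})$, all $X_J$ are at most $\Lambda$, and
$$\sum_{J\text{ on the path}}X_J\le8\Lambda\ \text{ for every path},\qquad\sum_J X_Jv_J\le32\Lambda\omega^2.\tag{6}$$

Let $\Phi_J$ be the right side of (3) at $\lambda=X_J$:
$$\Phi_J=\Bigl(1+\frac{CX_J}t\Bigr)f_J^2+C\Bigl(\beta_J^2+\frac{X_Jv_J}t\Bigr).$$
Since $\bar q\in U_J$, we have $\mathrm{dist}(y^J,U_J)^2\le\Phi_J$. Hence $f_J^2\le\Phi_{J'}+\Phi_{J''}$ at an internal node, while $f_J=0$ at a leaf. When we unroll this recurrence, the additive term of each node is multiplied by the factors $1+CX_J/t$ of its ancestors. By (6), their product is at most $e^{8C\gamma}$. Using (6) again, and Lemma 4(iii),
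$$\Phi_{\rm root}\le Ce^{8C\gamma}\Bigl(\sum_J\beta_J^2+32\gamma\omega^2\Bigr)=O(\gamma\omega^2).$$

At the root, $f_J^2\le\Phi_{\rm root}$ and $v_J\le4\omega^2$. So for an absolute constant $C_1\ge1$, the vectors given by Lemma 5 at the root satisfy
$$\|\bar q-y\|^2\le C_1\gamma\omega^2,\qquad\frac1{|F|}\sum_{i\in F}\|q_i-\bar q\|^2\le\frac1{|F|}\sum_{i\in F}\|q_i-y\|^2\le C_1\omega^2.$$
By the triangle inequality and Cauchy–Schwarz,
$$\|a-\bar q\|^2\le\bigl(\|a-y\|+\omega\sqrt{C_1\gamma}\bigr)^2\le(1+2C_1\gamma)\bigl(\|a-y\|^2+\omega^2/2\bigr).$$
Set $\theta=1/(2C_1)$. By (2), the expression in Definition 2 is at most
$$(1+2C_1\gamma)\bigl(\|a-y\|^2+\omega^2\bigr)\le(1+2C_1\gamma)(1+\gamma)\rho^2\le(1+\varepsilon)\rho^2,$$
provided $C_0\ge4C_1+1$. Finally, the root has $s\le1.1t$ teams, so $|F|\ge0.8t\ge0.7s$. □

### 3.3 Algorithm `Fit_User`

It remains to estimate a user's vector from subspaces that capture it. Regression on their sum would succeed only with constant probability, and repeating it would cost another logarithmic factor. We therefore use the subspaces separately. We first find an estimate whose error is within a constant factor of the target. We then shrink the excess error geometrically, by steps in the spirit of greedy approximation [16].

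We use the median trick of [21]. Given a list of points, `Center` returns the point of the list around which the smallest ball containing more than half of the list has the least radius. If more than half of the points are within distance $\xi$ of some $z$, then the returned point is within $3\xi$ of $z$. Indeed, its ball has radius at most $2\xi$ and contains one of those points.

In Algorithm 2, $a$ is the vector of the user being fitted, and $\theta$ is the constant of Theorem 5. Since $x$ is known, each coordinate of $a-x$ costs one query.

---

**Algorithm 2** `Fit_User`$(V_1,\dots,V_s)$

1. For each $i$, independently draw $S_i=$ `Sketch`$(V_i)$, and compute $S_ia$.
2. Let $x=$ `Center`$(S_1a,\dots,S_sa)$ and $\Delta=3600/\theta$.
3. **while** $\Delta>\varepsilon$ **do**
   - Let $\Pi_i$ be the orthogonal projection onto $V_i+\mathrm{span}\{x\}$, and let $H=\frac1s\sum_i\Pi_i$.
   - Let $\eta=\theta\Delta/(4(1+\Delta))$.
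   - Independently draw $8\Lambda$ maps $M=$ `Sample`$(H,\lceil36\,\mathrm{tr}(H)/\eta\rceil)$. Let $g$ be the `Center` of the vectors $M(a-x)$.
   - Set $x\leftarrow x+H^{1/2}g$ and $\Delta\leftarrow(1-\theta/4)\Delta$.
4. **return** $x$.

---

**Theorem 6** *Let $s\ge60\Lambda$ and $1/n\le\varepsilon\le1$, and let $\kappa$ be the average dimension of $V_1,\dots,V_s$. Algorithm `Fit_User` asks $O(\kappa s+(\kappa+1)\Lambda/\varepsilon)$ queries. If the subspaces $\theta$-capture $a$ with radius $\xi$, then $\|a-x\|^2\le(1+\varepsilon)\xi^2$ with probability $1-O(n^{-3})$.*

*Proof* Step 1 asks $O(\kappa s)$ queries. Since $\mathrm{tr}\,H\le\kappa+1$, one iteration asks $O((\kappa+1)\Lambda(1+1/\Delta))$ queries. The values of $\Delta$ decrease geometrically from a constant and exceed $\varepsilon$, which gives the bound on the cost.

We show that $\|a-x\|^2\le(1+\Delta)\xi^2$ is an invariant. Take $F$, $q_i$ and $\bar q$ from Definition 2, and let $\psi$ be the average of $\|q_i-\bar q\|^2$ over $F$.

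Consider the initialization. The average of $\|a-q_i\|^2$ over $F$ is $\|a-\bar q\|^2+\psi\le\xi^2/\theta$. So at least $0.95\cdot0.7s$ indices have $\mathrm{dist}(a,V_i)^2\le20\xi^2/\theta$. For each of them, Lemma 2 gives $E\|a-S_ia\|^2\le40\xi^2/\theta$, and hence $\|a-S_ia\|\le20\xi/\sqrt\theta$ with probability at least $0.9$. The expected number of such points exceeds $0.598s$. By Hoeffding's bound, they form a majority except with probability $e^{-\Lambda}$. In that case $\|a-x\|^2\le3600\xi^2/\theta$, as required.

Now consider an iteration, and let $z=a-x$. Every $w$ in the range of $\Pi_i$ satisfies $\|\Pi_iz\|^2\ge2\langle z,w\rangle-\|w\|^2$. Take $w=\theta(q_i-x)$ and average over $F$. Since $\theta\le1$,
$$\begin{aligned}\frac1{|F|}\sum_{i\in F}\|\Pi_iz\|^2&\ge\theta\bigl(2\langle z,\bar q-x\rangle-\|\bar q-x\|^2-\theta\psi\bigr)\\&=\theta\bigl(\|z\|^2-\|a-\bar q\|^2-\theta\psi\bigr)\ \ge\ \theta(\|z\|^2-\xi^2).\end{aligned}$$
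As $|F|\ge s/2$, it follows that
$$\|H^{1/2}z\|^2\ge\tfrac\theta2(\|z\|^2-\xi^2).\tag{7}$$

By Lemma 1 and Markov's inequality, each vector $Mz$ is within $\sqrt\eta\|z\|/3$ of $H^{1/2}z$ with probability at least $3/4$. By Hoeffding's bound, a majority of them are, except with probability $e^{-\Lambda}$. Then $\|g-H^{1/2}z\|^2\le\eta\|z\|^2$. Using $0\preceq H\preceq I$ and (7), we get
$$\begin{aligned}\|z-H^{1/2}g\|^2&\le\|z\|^2-2\langle H^{1/2}z,g\rangle+\|g\|^2\\&=\|z\|^2-\|H^{1/2}z\|^2+\|g-H^{1/2}z\|^2\\&\le\bigl(1+\eta-\tfrac\theta2\bigr)\|z\|^2+\tfrac\theta2\xi^2\\&\le\bigl(1+(1-\tfrac\theta4)\Delta\bigr)\xi^2.\end{aligned}$$
The last line uses $\|z\|^2\le(1+\Delta)\xi^2$ and the choice of $\eta$. So the invariant is preserved. There are $O(\log n)$ iterations, and a union bound completes the proof. □

### 3.4 Algorithm `Rec_All`

If $n<5kt$, Algorithm `Rec_All` asks every user all queries. Otherwise it runs `Span_Tree`, and outputs zeros if that aborts. If it does not, the algorithm tosses one fresh sequence of coins and runs `Fit_User` for every user with that same sequence.

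*Proof of Theorem 1* If $n<5kt$, the output is exact and the cost is $m\le Zn=O(Zkt)$. Otherwise $\varepsilon\ge1/n$. Unless there is an abort, the root supplies $s\ge0.9t\ge60\Lambda$ subspaces of total dimension at most $34kt$, so $\kappa=O(k)$. By Theorems 5 and 6, the cost is $O(Zkt)=O(Zk\log n/\varepsilon)$, and each user satisfies $\|a_u-x_u\|^2\le(1+\varepsilon)^2\rho_k(u)^2$ with probability $1-O(n^{-3})$. The total failure probability is $O(n^{-2})$, which is at most $1/n$ because $n\ge5C_0$. The shared coins give equal estimates to equal vectors. □

The algorithm also tolerates dishonest users. Fix any set of users in advance, and let them answer arbitrarily, with full knowledge of the execution so far. Then Theorem 1 holds for the honest users, with $\rho_k$ computed as if the dishonest users had zero vectors. To see this, take each $p_i$ in the span of the honest members of team $i$. Lemma 5 holds for any $W_J$ fixed before the sketches at $J$ are drawn, and of $V_i$ it uses only that $S_ip_i^J\in V_i$.

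To derive Theorem 2, we compare the panel error with the distance from a subspace.

**Lemma 6** *Let $L$ be a subspace of dimension at most $r$, and let $\varepsilon>0$. At most $2r(1+1/\varepsilon)n/k$ users satisfy $\rho_k(u)>(1+\varepsilon)\,\mathrm{dist}(a_u,L)$.*

*Proof* Call a member $u$ of a set $R$ *exposed* if
$$\mathrm{dist}(a_u,\mathrm{span}(R\setminus\{u\}))>(1+\varepsilon)\,\mathrm{dist}(a_u,L).\tag{8}$$
Let $X$ be the set of exposed members. Their vectors are linearly independent, so they have a dual basis $(w_u)_{u\in X}$ in $\mathrm{span}(X)$. It satisfies
$$1/\|w_u\|=\mathrm{dist}(a_u,\mathrm{span}(X\setminus\{u\}))>(1+\varepsilon)\,\mathrm{dist}(a_u,L).$$
The projection onto $\mathrm{span}(X)$ is $P_X=\sum_{u\in X}a_uw_u^{\top}$. With $P_L$ the projection onto $L$,
$$|X|-r\le\mathrm{tr}\bigl((I-P_L)P_X\bigr)=\sum_{u\in X}\langle w_u,(I-P_L)a_u\rangle\le\frac{|X|}{1+\varepsilon}.$$
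Hence every set has at most $r(1+1/\varepsilon)$ exposed members.

Now let $R$ be a $k$-panel, and let $u$ be one of the users counted in the lemma. By Definition 1, event (8) has probability at least $1/2$. It is independent of whether $u\in R$. So $u$ is an exposed member of $R$ with probability at least $k/(2n)$. The lemma follows by linearity of expectation. □

*Proof of Theorem 2* Let $k=8r/(\alpha\varepsilon)$. If $k>n$, ask all queries. Otherwise apply Theorem 1 and Lemma 6, both with $\varepsilon/3$ in place of $\varepsilon$. The number of exceptions is at most $2r(1+3/\varepsilon)n/k\le\alpha n$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. Event (1) does not depend on $L$, so the conclusion holds for all $L$ at once. □

## 4 Lower Bounds

We first prove Theorem 3, which follows from Lemmas 7 and 8. Let $n,k,\varepsilon$ be as in that theorem. Consider an algorithm with the stated guarantee and with query complexity $T\le m/16$.

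Both lemmas use a base input and a random modification of it, such that no output is acceptable for both. Fix coin tosses with which the algorithm succeeds on the base input. If the modification avoids all entries read in that execution, then the algorithm gives the same output on the modified input, and fails. Suppose this happens with probability at least $p$ for all such tosses. Then $(1-1/n)p\le1/n$, so
$$p\le2/n.\tag{9}$$
We also use an elementary bound. For $w\le b/2$ and $s\le b/4$, a random $w$-subset of a set of size $b$ avoids a fixed subset of size at most $s$ with probability at least
$$(1-2s/b)^w\ge e^{-4sw/b}.\tag{10}$$

The first lemma hides a single distinguishing query. It adapts the idea of [22, Lemma 5] to general $m$.

**Lemma 7** $T\ge\dfrac{mk}{16n}\ln(n/4)$.

*Proof* The base input is zero. The modification picks a random query and a random set of $w=\lceil n/k\rceil\le2n/k$ users, who answer 1 to that query. A panel contains one of them with probability at least $1-1/e$. So all panel errors are zero in both inputs, and the output must be exact.

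On the base input, at least half of the queries are put to at most $s=2Tn/m\le n/8$ users each. By (10), we may take $p=\frac12e^{-16Tn/(mk)}$. Now apply (9). □

The second lemma hides a weak interest of one user in one of many topics.

**Lemma 8** $T=\Omega(\min\{m,\,k\log n/\varepsilon\})$.

*Proof* Lemma 7 implies $T\ge1$, so $m\ge16$. Let $\ell=\min\{\lfloor k/4\rfloor,\lfloor m/2\rfloor\}$, and take $\ell$ disjoint blocks of $b=\lfloor m/\ell\rfloor\ge2$ queries. Note that $\ell b\ge m/2$. In the base input, the indicator vector of each block is held by $\lceil n/k\rceil$ users. This accounts for at most $n/2$ users, and the others have zero vectors. Let $u$ be one of the latter. On the base input we must have $x_u=0$.

The modification picks a random block and a random set of $w=\lceil2\varepsilon b\rceil\le b/2$ queries in it, to which $u$ now answers 1. A panel contains a holder of that block's indicator with probability at least $1-1/e$. Hence $\rho_k(u)^2\le w(1-w/b)\le(1-2\varepsilon)w$. The output $x_u=0$ has squared error $w$, which is unacceptable because $(1+\varepsilon)^2(1-2\varepsilon)<1$.

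On the base input, at least half of the blocks contain at most $s=2T/\ell\le b/4$ of the queries put to $u$. By (9) and (10),
$$T\ge\frac{\ell b}{8w}\ln(n/4).$$
If $w=1$, this is $\Omega(m)$. Otherwise $2\varepsilon b>1$. Then $w\le4\varepsilon b$, and $b>4$, which forces $\ell=\lfloor k/4\rfloor$. So the bound is $\Omega(k\log n/\varepsilon)$. □

*Proof of Theorem 3* If $T>m/16$, we are done. Otherwise combine Lemmas 7 and 8, using $Z\le m/n+1/\varepsilon$. □

We turn to Gaussian populations. Here the accuracy of any algorithm on a query is limited by the span of the users who answered it. Lemma 6 says that no choice of a few such users is much better than a larger random panel.

*Proof of Theorem 4* Let $\eta=\varepsilon/10$ and $k=4q/\eta^4$, and assume $m\ge8/\eta^3$. We run `Rec_All` with parameters $\min\{2k,n\}$ and $\eta$. Its cost is as claimed. If $2k>n$ its output is exact, so assume $2k\le n$.

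Write $\Sigma$ as the Gram matrix of vectors $z_u\in\mathbb R^n$. We may then take $a_u(j)=\langle z_u,g_j\rangle$, with independent standard Gaussian vectors $g_j$. Let $\bar\rho(u)$ be the $k$-panel error of $u$ in the population $(z_u)$. For a set $R$ of users, let $D(u,R)$ be the distance of $z_u$ from $\mathrm{span}\{z_{u'}:u'\in R\}$.

We first bound our error. Fix $u$ and $R$. Using the coefficients that best approximate $z_u$, we see that $\mathrm{dist}(a_u,\mathrm{span}(R))^2$ is at most $D(u,R)^2$ times a chi-square variable with $m$ degrees of freedom. By Chebyshev's inequality,
$$\mathrm{dist}(a_u,\mathrm{span}(R))^2\le(1+\eta)m\,D(u,R)^2\tag{11}$$
fails with probability at most $2/(\eta^2m)\le\eta/4$. By Markov's inequality, with probability at least $1-\eta$ the input is such that a $2k$-panel violates (11) with probability at most $1/4$. A $2k$-panel can be coupled to contain two independent $k$-panels, so it has $D(u,R)\le\bar\rho(u)$ with probability at least $3/4$. Therefore, with probability at least $1-\eta$,
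$$\rho_{2k}(u)^2\le(1+\eta)m\,\bar\rho(u)^2.\tag{12}$$

Next we bound the competitor's error from below. Condition on its coins and on all answers it received. This fixes the estimates $x'_u$ and the set $R_j$ of users who answered each query $j$. Since its choices depend only on its coins and earlier answers, the $g_j$ remain independent, each conditioned only on its own observed values. Thus $a_u(j)$ is conditionally Gaussian with standard deviation $D(u,R_j)$.

At most $\eta m$ queries have $|R_j|>q/\eta$. For each other query, Lemma 6 shows that at most $4qn/(\eta^2k)=\eta^2n$ users have $D(u,R_j)<\bar\rho(u)/(1+\eta)$. Hence all but $\eta n$ users have $D(u,R_j)\ge\bar\rho(u)/(1+\eta)$ for at least $(1-2\eta)m$ queries.

Let $u$ be such a user. The distance of a Gaussian variable from a constant is stochastically smallest when the constant is its mean. So $\|a_u-x'_u\|^2$ stochastically dominates $\bar\rho(u)^2/(1+\eta)^2$ times a chi-square variable with $\lceil(1-2\eta)m\rceil$ degrees of freedom. By Chebyshev's inequality, with probability at least $1-\eta$,
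$$\|a_u-x'_u\|^2\ge\frac{1-3\eta}{(1+\eta)^2}\,m\,\bar\rho(u)^2.\tag{13}$$

If (12), (13) and the guarantee of Theorem 1 all hold, then
$$\|a_u-x_u\|^2\le\frac{(1+\eta)^5}{1-3\eta}\|a_u-x'_u\|^2\le(1+\varepsilon)^2\|a_u-x'_u\|^2.$$
The expected number of users for whom one of the three fails is at most $3\eta n+1\le\varepsilon n+1$. □

## References

1. Alon N, Awerbuch B, Azar Y, Patt-Shamir B (2006) Tell me who I am: an interactive recommendation system. In: Proc. 18th SPAA, pp 1–10
2. Awerbuch B, Azar Y, Lotker Z, Patt-Shamir B, Tuttle M (2005) Collaborate with strangers to find own preferences. In: Proc. 17th SPAA, pp 263–269
3. Azar Y, Fiat A, Karlin A, McSherry F, Saia J (2001) Spectral analysis of data. In: Proc. 33rd STOC, pp 619–626
4. Azar Y, Nisgav A, Patt-Shamir B (2011) Recommender systems with non-binary grades. In: Proc. 23rd SPAA
5. Balcan MF, Zhang H (2016) Noise-tolerant life-long matrix completion via adaptive sampling. arXiv:1612.00100
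6. Bhaskara A, Kumar S (2018) Low rank approximation in the presence of outliers. arXiv:1804.10696
7. Chen X, Price E (2019) Active regression via linear-sample sparsification. In: Proc. 32nd COLT. arXiv:1711.10051
8. Chierichetti F, Gollapudi S, Kumar R, Lattanzi S, Panigrahy R, Woodruff DP (2017) Algorithms for $\ell_p$ low-rank approximation. In: Proc. 34th ICML. arXiv:1705.06730
9. Dereziński M, Warmuth MK (2017) Unbiased estimates for linear regression via volume sampling. In: Advances in Neural Information Processing Systems 30
10. Dolbeault M, Chkifa MA (2023) Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435
11. Drineas P, Kerenidis I, Raghavan P (2002) Competitive recommendation systems. In: Proc. 34th STOC, pp 82–90
12. Dubhashi D, Ranjan D (1998) Balls and bins: a study in negative dependence. Random Structures and Algorithms 13(2):99–124
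13. Gilbert S, Guerraoui R, Malakouti Rad F, Zadimoghaddam M (2010) Collaborative scoring with dishonest participants. In: Proc. 22nd SPAA
14. Gonen A, Rosenbaum D, Eldar Y, Shalev-Shwartz S (2014) Subspace learning with partial information. arXiv:1402.4844
15. Har-Peled S, Mazumdar S (2004) On coresets for $k$-means and $k$-median clustering. In: Proc. 36th STOC
16. Jones LK (1992) A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. Annals of Statistics 20(1):608–613
17. Kelner JA, Li J, Liu A, Sidford A, Tian K (2023) Matrix completion in almost-verification time. In: Proc. 64th FOCS. arXiv:2308.03661
18. Kim C, Bayati M (2020) Recommendation on a budget: column space recovery from partially observed entries with random or active sampling. arXiv:2002.11589
19. Krishnamurthy A, Singh A (2014) On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619
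20. Massart P (2000) About the constants in Talagrand's concentration inequalities for empirical processes. Annals of Probability 28(2):863–884
21. Nemirovsky AS, Yudin DB (1983) Problem Complexity and Method Efficiency in Optimization. Wiley
22. Nisgav A, Patt-Shamir B (2011) Finding similar users in social networks. Theory of Computing Systems 49(4)
23. Nisgav A, Patt-Shamir B (2011) Improved collaborative filtering. In: Proc. 22nd ISAAC
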